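\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Minimax estimation of differential entropy of matrix and tensor normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the entropy of a normal array of size $p_1\times\dots\times p_k$ from $n+1$ observations under squared error loss. The mean and all Kronecker factors of the covariance matrix are unknown and unrestricted. Let $N=np_1\cdots p_k$ and $q=\max_jp_j$. We prove that the minimax risk is finite if and only if $N\ge q^2$. Throughout this range it is within an absolute constant factor of an explicit benchmark, the risk of the best affine equivariant estimator when every factor but the largest is known. In the same range, the ratio of the two risks tends to one whenever $n\to\infty$ or $N/q^2\to\infty$. The upper bounds are attained by unbiased estimators. The range includes matrix normal models in which the likelihood is unbounded and no affine equivariant estimator of the entropy exists.
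\end{abstract}

\section{Introduction}
The differential entropy of a random vector $Y$ with density $\varphi$ is $-E\ln\varphi(Y)$. For a normal vector it is an affine function of $\ln|\Sigma|$, where $\Sigma$ is the covariance matrix. Misra, Singh and Demchuk \cite{MSD} studied its estimation under squared error loss, with molecular applications in view. They found the best affine equivariant estimator (BAEE) and improved on it by using the sample mean. Mondal and Patra \cite{MP} considered convex location invariant losses, and also a matrix variate model with an unknown mean matrix and covariance $\Sigma\otimes I$. Cai, Liang and Zhou \cite{CLZ} obtained a central limit theorem and minimax bounds in growing dimension. The estimators in these papers need a nonsingular Wishart matrix. In the matrix variate model of \cite{MP} it is available because the second Kronecker factor is known. Once that factor is also unknown, the pooled scatter matrix is no longer Wishart.

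Work on models with several unknown factors has concentrated on the covariance matrix itself. Gerard and Hoff \cite{GH} derived minimax covariance estimators from the triangular group, following James and Stein \cite{JS}. Derksen and Makam \cite{DM} and Derksen, Makam and Walter \cite{DMW} found the sample sizes at which the maximum likelihood estimator (MLE) exists. Franks, Oliveira, Ramachandran and Walter \cite{FORW} bounded its error without assumptions on condition numbers. He and Cheng \cite{HC} reduced the sample requirement for tensors from cubic to quadratic in the largest dimension. We know of no earlier determination of the minimax risk for the entropy in these models.

Let $X_1,\dots,X_m$, with $n=m-1\ge1$, be a sample from $N_D(\mu,\Sigma)$, where
\[
\Sigma=\Sigma_1\otimes\dots\otimes\Sigma_k,\qquad D=p_1\cdots p_k .
\]
The mean $\mu$ and the $p_j\times p_j$ positive definite matrices $\Sigma_j$ are unknown. We call $j$ a mode and $p_j$ its size. The entropy is $\frac D2(1+\ln2\pi+\alpha)$, with
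\[
\alpha=\frac1D\ln|\Sigma|=\sum_{j=1}^k\frac1{p_j}\ln|\Sigma_j| .
\]
Its minimax mean squared error is therefore $D^2\rho/4$, where $\rho=\inf_\delta\sup_{\mu,\Sigma}E(\delta-\alpha)^2$. Put
\[
N=nD,\qquad q=\max_jp_j,\qquad M=N/q,\qquad v(t,s)=\sum_{j=s-t+1}^{s}\psi'(j/2)\quad(0\le t\le s),
\]
where $\psi'$ is the trigamma function. Our main result, Theorem \ref{main}, states that $\rho=\infty$ if $N<q^2$, and that for $N\ge q^2$,
\begin{equation}\label{result}
\rho_0\le\rho\le C\rho_0,\qquad\text{where}\quad\rho_0=v(q,M)/q^2 .
\end{equation}
The constant $C$ does not depend on $n$, $k$ or the $p_j$. Moreover, subject to $N\ge q^2$, we have $\rho/\rho_0\to1$ whenever $n\to\infty$ or $N/q^2\to\infty$. The number $\rho_0$ is the risk of the BAEE when all factors but the largest are known. Thus the other factors cost at most a constant factor in risk, and asymptotically nothing.

For fixed $k$, the Fisher--Rao bounds in \cite{FORW,HC} directly give an error of order $q/\sqrt N$ for $\alpha$. The correct order is $1/\sqrt N$ as soon as $N\ge2q^2$. Also, (\ref{result}) holds at sample sizes where there is no MLE and no BAEE.

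Section \ref{s2} contains the lower bound and shows that affine equivariant estimators need not exist. In Section \ref{s3} we construct unbiased estimators from determinants whenever $N\ge q^2$. In Section \ref{s4} we improve them by averaging, which handles bounded $N/q^2$. Section \ref{s5} handles large $N/q^2$ by a bias corrected MLE. Section \ref{s6} gives the main theorem and Section \ref{s7} concludes.

We write $[s]=\{1,\dots,s\}$. The letter $C$ denotes positive constants, which are absolute unless stated otherwise. From $1/x\le\psi'(x)\le1/x+1/x^2$ we have
\begin{equation}\label{vb}
v(t,s)\ge\frac{2t}{s},\qquad 0\le v(t,s)-2\ln\frac{s+1}{s-t+1}\le\frac{10}{s-t+1}.
\end{equation}
In particular $\rho_0\ge2/N$.

\section{Affine equivariant estimators and a lower bound}\label{s2}
An orthogonal transformation of the sample separates the sample mean from $n$ independent centred observations. We collect these in a $p_1\times\dots\times p_k\times n$ array
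\begin{equation}\label{model}
X=(L_1\otimes\dots\otimes L_k\otimes I_n)Z,
\end{equation}
where $L_j$ is the lower triangular Cholesky factor of $\Sigma_j$ and $Z$ has independent standard normal entries. The problem is invariant under $X_i\mapsto AX_i+b$, for nonsingular $A=A_1\otimes\dots\otimes A_k$. An estimator is affine equivariant if this map adds $D^{-1}\ln|A|^2$ to it.

\begin{theorem}\label{lower}
If $N\ge q^2$, then $\rho\ge\rho_0$, with equality when $D=q$ or $N=q^2$. If $N<q^2$, then $\rho=\infty$.
\end{theorem}
\pf Let $p_1=q$ and $P=D/q$. Consider the submodel with $\Sigma_j=I$ for $j>1$. A sufficient statistic consists of the $q\times P$ sample mean and an independent $S\sim W_q(M,\Sigma_1)$.

Suppose $M\ge q$. The translations and the lower triangular matrices generate a solvable group. It is transitive on the values of the sufficient statistic, so its equivariant estimators are $q^{-1}\ln|S|+c$. By the Hunt--Stein theorem \cite{Kiefer}, the best of these is minimax in the submodel. Its risk is $\rho_0$, because $|S|/|\Sigma_1|$ is a product of independent $\chi^2_j$ variables, $M-q<j\le M$. If $D=q$, the submodel is the whole model. If $M=q$, arrange $X$ as a square matrix $X_{(1)}$ with rows indexed by the first mode. In the full model $\ln|X_{(1)}|^2=q\alpha+\ln|Z_{(1)}|^2$, so the risk $\rho_0$ is again attained.

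Suppose $M<q$. Let the first $q-1$ rows of every $q\times P$ observation be standard normal. Given these, the $mP$ entries of the last rows follow a regression $W\beta+\sigma\xi$, with $\xi$ standard normal and $|\Sigma_1|=\sigma^2$. Here $\beta$ contains $q-1$ slopes and $P$ intercepts. Since $(m-1)P\le q-1$, the matrix $WW^t$ is almost surely nonsingular. Under the prior $\beta\sim N(0,uI)$ the conditional law is $N(0,uWW^t+\sigma^2I)$. For any two values $\sigma_0,\sigma_1$, the total variation distance between the resulting laws of the data tends to zero as $u\to\infty$. Hence $\rho\ge(\ln\sigma_1^2-\ln\sigma_0^2)^2/(4q^2)$, which can be made arbitrarily large.\epf

\begin{theorem}\label{none}
Let $k=2$, with sizes $p$ and $q$. Suppose that $p^2+q^2-npq$ is positive and different from $\gcd(p,q)^2$. Then almost every sample is fixed by an affine transformation of the model with $|A|^2\ne1$. Consequently no affine equivariant estimator of $\alpha$ exists.
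\end{theorem}
\pf Under this hypothesis the likelihood is unbounded for every $X$ \cite[Theorem 1.2]{DM}. Equivalently, the closure of every $SL_p\times SL_q$ orbit contains zero \cite[Theorem 2.7]{DM}. So all invariant polynomials are constant. The group is connected and has no nontrivial characters, so an invariant rational function is a ratio of invariant polynomials, and is also constant. By Rosenlicht's theorem, rational invariants separate generic complex orbits \cite{PV}. Hence there is a dense orbit.

It follows that the linear map $\xi\mapsto\xi X$ on the Lie algebra is onto for all $X$ outside a proper algebraic set. For real $X$ its rank is the same over $\mathbb R$ and $\mathbb C$. Thus almost every real $X$ satisfies $\xi X=X$ for some real $\xi$. Then $A=e^{-1}\exp\xi$ fixes $X$, and $D^{-1}\ln|A|^2=-2$. Choose the translation so that the sample mean is fixed too.\epf

\begin{example}\label{ex1}\rm
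Take three observations of size $(p+2)\times p$, with $p\ge3$ odd. Then $n=2$, $p^2+q^2-npq=4$ and $\gcd(p,q)=1$. There is no MLE and no BAEE, although $N\ge q^2$.
\end{example}

\section{Unbiased estimators based on determinants}\label{s3}
In this section we ask only for equivariance under triangular matrices. Let $\ell$ be a function of $\Sigma$ that is a linear form in the logarithms of the diagonal entries of the $L_j$. An example is $\alpha$. Call $\delta(X)$ a \emph{pivotal estimator} of $\ell$ if $E\delta(Z)=0$ and $\delta(X)=\ell+\delta(Z)$ almost surely in (\ref{model}), for every $\Sigma$. Such an estimator is unbiased and has constant risk. Let $\|\ell\|$ be the infimum of the standard deviations of pivotal estimators of $\ell$, with $\inf\emptyset=\infty$. This quantity is homogeneous and satisfies the triangle inequality. We call it the norm of $\ell$.

Three operations will simplify the model. We may merge two modes, treating $\Sigma_i\otimes\Sigma_j$ as one unknown factor. We may treat the sample index as a further mode with an unknown factor. We may also discard centred observations. In each case a pivotal estimator of $\alpha$ in the new model is pivotal in the old one, with the same variance.

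The essential case will be
\begin{equation}\label{three}
n=1,\qquad(p_1,p_2,p_3)=(q,p,r),\qquad 2\le r\le p\le q\le pr .
\end{equation}
Let $a_i,b_j,g_l$ be the logarithms of the squared diagonal entries of $L_1,L_2,L_3$. Denote their partial sums by $A(s),B(s),G(s)$, so that $\alpha=A(q)/q+B(p)/p+G(r)/r$. The scales of $\Sigma_2$ and $\Sigma_3$ may be normalized freely, since they can be absorbed in $\Sigma_1$.

A \emph{diagram} is a set $\lambda\subset[p]\times[r]$ that is closed under decreasing either coordinate. Its rows are the subsets with fixed second coordinate, and its columns those with fixed first coordinate. If $|\lambda|=s\le q$, let $X_\lambda$ be the $s\times s$ matrix with entries $X_{ijl}$, where $i\le s$ and $(j,l)\in\lambda$. Put
\[
U(\lambda)=\ln|X_\lambda|^2-\sum_{i=1}^s\{\ln2+\psi(i/2)\},\qquad U(\emptyset)=0 .
\]

\begin{lemma}\label{cov}
$U(\lambda)$ is a pivotal estimator of $A(|\lambda|)+\sum_{(j,l)\in\lambda}(b_j+g_l)$, and
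\[
\Cov\{U(\lambda),U(\lambda')\}=v\big(|\lambda\cap\lambda'|,\max(|\lambda|,|\lambda'|)\big).
\]
The same statements hold with the roles of the modes permuted.
\end{lemma}
\pf Since $\lambda$ is a diagram, $X_\lambda=T_1Z_\lambda T_2^t$. Here $T_1$ and $T_2$ are the principal submatrices of $L_1$ on $[s]$ and of $L_2\otimes L_3$ on $\lambda$. Both are triangular, which gives the first assertion.

Let $s=|\lambda|\le s'=|\lambda'|$ and $t=|\lambda\cap\lambda'|$. Let $S$ and $S'$ be the Gram matrices of the $t$ common columns in $Z_\lambda$ and in $Z_{\lambda'}$. Condition on these columns. By Gram--Schmidt orthogonalization and rotation invariance, $|Z_\lambda|^2/|S|$ and $|Z_{\lambda'}|^2/|S'|$ are independent, with laws that do not depend on the conditioning. So the required covariance is $\Cov(\ln|S|,\ln|S'|)$. Now $S\sim W_t(s,I)$, and $S'-S\sim W_t(s'-s,I)$ is independent of $S$. By Basu's theorem $|S|/|S'|$ is independent of $S'$. Hence the covariance is $\Var\ln|S'|=v(t,s')$.\epf

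\begin{theorem}\label{finite}
In the model (\ref{three}), every linear form $\ell$ has finite norm. In every model with $N\ge q^2$, we have $\|\alpha\|<\infty$.
\end{theorem}
\pf Normalize so that $b_1=g_1=0$. If adding the cell $(j,l)$ to a diagram gives a diagram with $i\le q$ cells, then $a_i+b_j+g_l$ has finite norm by Lemma \ref{cov}. A single row gives $a_i+b_i$ for $i\le p$, and in particular $a_1$. A single column gives $a_i+g_i$ for $i\le r$. Interchanging the first two modes gives $a_1+b_2+g_2$. From these we obtain $g_2$. Adding $(1,2)$ to a row of length $i-1$ gives $a_i+g_2$ for $2\le i\le p$. Thus we obtain $a_i$ for $i\le p$, and then all $b_j$ and $g_l$. There are diagrams of every size up to $q$, so we obtain all $a_i$.

For a general model, the cases $D=q$ and $M=q$ were treated in Theorem \ref{lower}. In the other cases, discard observations so that $n$ becomes $\min(n,q)$. The inequality $M>q$ persists. Treat the sample index as a mode and delete modes of size one. At least three modes remain, since all sizes are at most $q$. While there are four or more, merge the two smallest. The square of the merged size is at most the total number of entries. So we end with a model of the form (\ref{three}), possibly with a larger value of $q$.\epf

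\begin{example}\rm
In Example \ref{ex1} with $p=3$ there are two centred $5\times3$ matrices. Let $U_{su}$ be the statistic $U$ formed from the first $s+u$ rows, using the first $s$ columns of one matrix and the first $u$ columns of the other. Its mean is $A(s+u)+B(s)+B(u)$. Therefore
\[
3U_{32}+2U_{30}-2U_{21}-U_{20}+U_{11}
\]
is an unbiased estimator of $\ln|\Sigma|=3A(5)+5B(3)$ with constant finite risk.
\end{example}

\section{Improvement by averaging}\label{s4}
A single $U(\lambda)$ with $q$ cells has variance about $2\ln q$, and the proof of Theorem \ref{finite} combines many of them. In this section we reach the optimal order by averaging over diagrams.

\begin{lemma}\label{avg}
Let $h$ run over $H$ consecutive integers. Let $\lambda_h$ be diagrams with at most $s\le q$ cells, such that $|\lambda_h\triangle\lambda_{h'}|\ge t|h-h'|$ for some $t\ge1$. Then
\[
\Var\Big\{\frac1H\sum_hU(\lambda_h)\Big\}\le C+2\ln\frac{s+1}{tH}+\frac{2\ln t}H .
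\]
\end{lemma}
\pf By Lemma \ref{cov} and (\ref{vb}), the covariance of two terms is at most $10+2\ln\{(s+1)/(1+t|h-h'|/2)\}$. For $h\ne h'$ the denominator is at least $t(1+|h-h'|)/4$. The pairs with $h=h'$ account for the last term of the bound. Finally, the average of $\ln\{H/(1+|h-h'|)\}$ is at most $2H^{-1}\sum_{i\le H}\ln(H/i)\le2$.\epf

\begin{lemma}\label{path}
Let $2\le r\le p$, $0\le s\le pr$ and $s_*=\min(s,pr-s)$. There are diagrams $\lambda_0,\dots,\lambda_{H-1}$ in $[p]\times[r]$, each with $s$ cells, such that $|\lambda_h\setminus\lambda_{h'}|=|h-h'|$ and $H\ge(s_*+1)/6$.
\end{lemma}
\pf By taking complements and reversing both coordinates, we may assume $1\le s\le pr/2$, the case $s=0$ being trivial. Fill $s$ cells row by row to get $\lambda$, and column by column to get $\lambda'$. Put $d=|\lambda'\setminus\lambda|$. If $s<r$, then $d=s-1$. If $s\ge r$, then $d\ge\lfloor r/2\rfloor\lfloor s/r\rfloor\ge s/6$, because $\lambda$ meets at most $\lceil r/2\rceil$ rows. For $0\le h\le d$, let $\lambda_h$ consist of $\lambda\cap\lambda'$, the first $d-h$ cells of $\lambda\setminus\lambda'$ and the first $h$ cells of $\lambda'\setminus\lambda$, in lexicographic order. This is a union of two diagrams, and hence a diagram.\epf

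\begin{theorem}\label{crit}
For each $\kappa\ge1$ there is a constant $C_\kappa$ such that, in the model (\ref{three}) with $pr\le\kappa q$,
\[
\Big\|B(s)-\frac spB(p)\Big\|\le\frac{C_\kappa}r,\qquad
\Big\|G(l)-\frac lrG(r)\Big\|\le\frac{C_\kappa}p,\qquad
\|q\alpha\|^2\le C_\kappa v(q,pr)
\]
for all $0\le s\le p$ and $0\le l\le r$.
\end{theorem}
\pf In this proof $C$ may depend on $\kappa$. Bounded $p$ allows only finitely many models, so by Theorem \ref{finite} we may take $p$ large. Call a family in Lemma \ref{avg} \emph{regular} if $s\le CtH$, $H\ge p/C$ and $t\le p$. The average of $U$ over a regular family has variance at most $C$. We shall use $|\lambda\triangle\lambda'|\ge\big||\lambda|-|\lambda'|\big|$ to check regularity.

Put $p_0=\min(p,\lfloor q/2\rfloor)$ and $t=\lfloor q/(2p_0)\rfloor$. Then
\[
p_0\ge(p-1)/2,\qquad 2tp_0\le q,\qquad 2\le2t\le r\le4\kappa t,
\]
and $t=1$ if $p_0<p$. Normalize so that $B(p_0)=G(r)=0$.

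\emph{Step 1.} For $0\le s,u\le p_0$, take the diagram with $t$ rows of length $\max(s,u)$ followed by $t$ rows of length $\min(s,u)$. Its statistic has mean
\[
F(s,u)=A(t(s+u))+tB(s)+tB(u)+(s+u)G(t)+\min(s,u)\gamma,
\]
where $\gamma=G(2t)-2G(t)$. Substitution gives
\[
F(2h,h)-F(3h,0)+F(3h,h)-F(2h,2h)+F(2h,0)-F(h,h)=-h\gamma .
\]
Average over $1\le h\le p_0/4$. All six families are regular, so $\|\gamma\|\le C/p$.

\emph{Step 2.} We use the averaging device familiar from the stability theory of Cauchy's functional equation. Fix $0\le s\le p_0$. For $0\le u<p_0$ and $w=\max(s+u-p_0,0)$,
\[
F(s,u)-F(s+u-w,w)=t\{B(s)+B(u)-B((s+u)\bmod p_0)\}+\{\min(s,u)-w\}\gamma .
\]
On averaging over $u$, the second and third terms in the first braces cancel. Both families are regular. With Step 1 this gives $\|tB(s)\|\le C$, and so
\begin{equation}\label{Bb}
\|B(s)\|\le C/r\qquad(s\le p_0).
\end{equation}

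\emph{Step 3.} For $i\le\min(q,p_0r)$, let $\nu_i$ be the diagram of $i$ cells filled column by column. By (\ref{Bb}), the mean of $U(\nu_i)$ is $A(i)+G(i\bmod r)$ up to a form of norm at most $C$. Let $s_0=\min(p_0,\lfloor q/r\rfloor)$, so that $s_0\ge\max(3,p/C)$. For $s\le s_0$, the mean of $U([s]\times[l])$ is likewise $A(sl)+sG(l)$ up to a form of norm at most $C$. Fix $l\ge1$ and average $U([s]\times[l])-U(\nu_{sl})$ over $1\le s\le s_0$. Both families are regular, with spacing $l$. Hence
\[
\frac{s_0+1}2\|G(l)\|\le C+\max_{l'}\|G(l')\| .
\]
The maximum is finite by Theorem \ref{finite}. Therefore
\begin{equation}\label{Gb}
\|G(l)\|\le C/p\qquad(l\le r).
\end{equation}

\emph{Step 4.} We extend (\ref{Bb}) to $p_0<s\le p$. If such an $s$ exists, then $r\le4\kappa$. Interchange the first two modes and take the diagram with two rows, of lengths $s-u$ and $u$. Its statistic has mean
\[
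B(s)+A(s-u)+A(u)+(s-u)g_1+ug_2 .
\]
Average over $1\le u\le s/2$. The symmetric differences have size $2|u-u'|$, so the family is regular. The last two terms have norm at most $C$ by (\ref{Gb}). Since $p-1\le p_0r$, the families $\nu_{s-u}$ and $\nu_u$ are defined, and they are regular. So the averages of $A(s-u)$ and $A(u)$ have norm at most $C$. Thus $\|B(s)\|\le C$, which extends (\ref{Bb}). The first two assertions follow.

\emph{Step 5.} For any diagram, $\sum_\lambda(b_j+g_l)$ is a sum of at most $r$ values of $B$ and at most $p$ values of $G$. Its norm is therefore at most $C$. The same holds for $q\alpha-A(q)=qB(p)/p$. Apply Lemma \ref{avg} to the family of Lemma \ref{path} with $s=q$. We get
\[
\|q\alpha\|^2\le C\Big\{1+\ln\frac{q+1}{\min(q,pr-q)+1}\Big\},
\]
which is at most $Cv(q,pr)$ by (\ref{vb}).\epf

When there are many observations we can also average over their order. This gives the exact constant.

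\begin{theorem}\label{largen}
Fix $\kappa\ge1$. Consider a sequence of models with two modes, of sizes $q$ and $P\ge2$, such that $q\le M=nP\le\kappa q$ and $n\to\infty$. Then $\|q\alpha\|^2\le(1+o(1))v(q,M)$.
\end{theorem}
\pf Keep $\min(n,q)\ge n/\kappa$ observations and treat their index as a mode. Theorem \ref{crit} applies, whichever of $P$ and $\min(n,q)$ is larger. If $B$ now refers to the mode of size $P$, it gives
\begin{equation}\label{Bn}
\max_s\|B(s)-sB(P)/P\|=O(1/n).
\end{equation}

Return to all $n$ observations. Put $q'=M-q$. Let $j\ge2$ be the least integer with $s:=jP-q'\ge P/2$. For large $n$ we have $j\le n$, $s\le2P$ and $\min(s,2P-s)\ge\min(P/2,q')$. Let $\lambda_h\subset[P]\times[n]$ have $n-j$ full rows, followed by the two-row diagrams with $s$ cells from Lemma \ref{path}. Each $\lambda_h$ has $q$ cells.

The factor of the sample index is the identity. So the proof of Lemma \ref{cov} also applies to the sets $\pi\lambda_h$, where $\pi$ permutes the $n$ rows. By (\ref{Bn}), the mean of $U(\pi\lambda_h)$ differs from $q\alpha$ by a form of norm $O(1/n)$. The average of $U(\pi\lambda_h)$ over all $\pi$ and $h$ has variance $Ev(q-d,q)$. Here $d=|\pi\lambda_h\setminus\pi'\lambda_{h'}|$, and $\pi,\pi',h,h'$ are independent and uniform. Since $v(q,M)\ge2/\kappa$, it suffices to bound this variance by $(1+o(1))v(q,M)$.

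Comparing columns shows that $|\pi\lambda_h\cap\pi'\lambda_{h'}|\le|\lambda_h\cap\lambda_{h'}|$, so $d\ge|h-h'|$. As in Lemma \ref{avg},
\begin{equation}\label{cond}
E\{v(q-d,q)\mid\pi,\pi'\}\le C+2\ln\frac{q+1}{\min(P/2,q')+1}\le C+2\ln n+v(q,M).
\end{equation}
Let $Y$ be the number of elements common to the images of the last $j$ rows under $\pi$ and $\pi'$. It is hypergeometric, with mean $j^2/n$ and variance at most $j^2/n$. So the event $|Y-j^2/n|\le jn^{-1/4}$ fails with probability at most $n^{-1/2}$. By (\ref{cond}) its failure contributes $o(v(q,M))$, and we work on this event from now on. Counting the cells omitted by both sets gives
\[
q'-YP\le d\le q'-YP+4P .
\]
Pass to a subsequence on which $q/M\to y\in(0,1]$, so that $j/n\to1-y$. If $y<1$, then $d/q\to1-y$ uniformly. Both $v(q-d,q)$ and $v(q,M)$ then tend to $-2\ln(1-y)$. If $y=1$, then eventually $Y\le j/10$. This forces $Y=0$ when $j<10$. When $j\ge10$ it gives $YP\le q'/8$, because $q'\ge(j-2)P$. Thus $d\ge7q'/8$ and $v(q-d,q)\le v(q,M)+C$, while $v(q,M)\to\infty$.\epf

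\section{Bias corrected maximum likelihood estimator}\label{s5}
In this section $N/q^2$ is large. Put $q_*=\max(q,N^{2/5})$ and $\varepsilon=q_*/\sqrt N$. Among five or more modes, the product of the two smallest sizes is at most $N^{2/5}$. By merging such modes, or adding modes of size one, we assume that $k=4$ and $p_j\le q_*$ for all $j$.

For matrices $A_1,\dots,A_4$ write $A=A_1\otimes\dots\otimes A_4\otimes I_n$. Define
\[
f(z)=\ln\inf\{\langle z,Qz\rangle:\ Q_j>0,\ |Q_j|=1\text{ for all }j\}.
\]
Then $f(X)=\alpha+f(Z)$. In this model with four modes, the MLE of $\alpha$ is $f(X)-\ln N$ when it exists. We remove its bias and use
\begin{equation}\label{bc}
\delta_1(X)=f(X)-Ef(Z).
\end{equation}
The constant $Ef(Z)$ depends only on $n$ and the sizes, and it will be shown to be finite.

The existence of the MLE with high probability in this range is known \cite{HC}. To control the variance of $f$ we need a bound on its gradient, which we derive directly. For a symmetric matrix $T$, let $\tau(T)$ be the average of its eigenvalues. Let $\|T\|_s$ be the $L^s$ norm of the eigenvalues under the uniform probability measure. The unnormalized Euclidean norm of a matrix or array is $\|\cdot\|_F$. Let $z_{(j)}$ be the $p_j\times(N/p_j)$ unfolding of an array $z$. We call $z$ \emph{$\eta$-balanced} if, for all symmetric $A_j$ and all $i$,
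\begin{equation}\label{bal}
\Big|\frac{\langle z,Az\rangle}N-\prod_j\tau(A_j)\Big|\le\eta\prod_j\|A_j\|_2,\qquad
\Big\|\frac{p_i}Nz_{(i)}z_{(i)}^t-I\Big\|_\infty\le\eta .
\end{equation}

\begin{lemma}\label{random}
If $\varepsilon\le1$, then $Z$ is $C\varepsilon$-balanced with probability at least $1-Ce^{-q_*}$.
\end{lemma}
\pf The singular values of $Z_{(i)}$ lie within $\sqrt{p_i}+\sqrt{2q_*}$ of $\sqrt{N/p_i}$ with probability at least $1-2e^{-q_*}$ \cite[Theorem II.13]{DS}. This gives the second inequality in (\ref{bal}). The first amounts to
\begin{equation}\label{goal}
|\langle Z,AZ\rangle-\tr A|\le C\sqrt n\,q_*\qquad\text{whenever all }\|A_j\|_F\le1 .
\end{equation}
We use the division into light and heavy terms due to Kahn and Szemer\'edi \cite{FKS}. We also use the following inequality \cite[Lemma 1]{LM}. For independent standard normal $\xi_i$ and weights $c_i\ge0$, with probability at least $1-2e^{-u}$,
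\begin{equation}\label{LM}
\Big|\sum c_i(\xi_i^2-1)\Big|\le2\Big(u\sum c_i^2\Big)^{1/2}+2u\max c_i .
\end{equation}

The norm of a multilinear map with at most four arguments is at most twice its maximum over $1/8$-nets. Take such nets and split their elements into positive and negative parts. It then suffices to prove (\ref{goal}) for a fixed family of at most $e^{Cq_*^2}$ tuples of positive semidefinite matrices.

For such a tuple, let $a_j(1)\ge a_j(2)\ge\cdots$ be the eigenvalues of $A_j$. For $x\in\prod_j[p_j]$ put $a(x)=\prod_ja_j(x_j)$, so that $\sum a(x)^2\le1$. Express $Z$ in the eigenbases, and let $w(x)$ be the sum of the squares of its $n$ entries at $x$. The $w(x)$ are independent $\chi_n^2$ variables, and we must bound $|\sum a(x)(w(x)-n)|$. Call $x$ heavy if $a(x)>\sqrt n/q_*$, and light otherwise. By (\ref{LM}) with $u=Cq_*^2$, the light terms contribute at most $C\sqrt n\,q_*$, simultaneously for the whole family. Also
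\begin{equation}\label{hm}
n\sum_{x\text{ heavy}}a(x)\le\sqrt n\,q_*\sum_x a(x)^2\le\sqrt n\,q_* .
\end{equation}
It remains to bound $\sum_{x\text{ heavy}}a(x)w(x)$.

For $s=1,2,4,\dots$ with $s\le p_j$, and for $y>0$, let $T_{jsy}$ be the set of heavy $x\in[2s]^4$ with $s\le x_j<2s$ and $a(x)>y$. We claim that, with probability at least $1-Ce^{-q_*}$,
\begin{equation}\label{sets}
\sum_{x_j=1}^{p_j}w(x)\le Cnq_*,\qquad\sum_{x\in T_{jsy}}w(x)\le C(n|T_{jsy}|+sq_*)
\end{equation}
for all tuples and all indices. The first sum depends only on three unit vectors, and is $\chi^2_{np_j}$ when these are fixed. Nets of size $e^{Cq_*}$ and (\ref{LM}) give the first bound.

For the second, fix a set $T\subset[2s]^4$. The square root of $\sum_Tw(x)$ is the norm of a multilinear function of the four matrices formed by the first $\min(2s,p_i)$ eigenvectors. Matrices with orthonormal columns have the unit ball of the operator norm as their convex hull. They have $1/8$-nets in that norm of size at most $e^{Csq_*}$. At a point of the nets the sum is $\chi^2_{n|T|}$. Further, $T_{jsy}$ is determined by the signs of at most $(2s)^4$ linear forms in at most $8s+1$ variables, namely the logarithms of the eigenvalues and of the threshold. (Zero eigenvalues may be replaced by small positive numbers.) So for given $j,s$ there are at most $e^{Cs\ln(2s)}\le e^{C'sq_*}$ possible sets. Now (\ref{LM}) with $u=Csq_*$ and a union bound prove the claim.

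Assign each heavy $x$ to a mode $j$ at which $x_j$ is largest, and fix $j$. Write $a'(x)=\prod_{i\ne j}a_i(x_i)$. If $a'(x)\ge\sqrt n\,a_j(x_j)$, then $a(x)\le a'(x)^2/\sqrt n$. By the first bound in (\ref{sets}), these terms contribute at most $C\sqrt n\,q_*$. Each remaining $x$ with $s\le x_j<2s$ lies in $[2s]^4$ and satisfies $a(x)\le y_s:=\sqrt n\,a_j(s)^2$. These terms contribute at most
\[
\sum_s\int_0^{y_s}\sum_{x\in T_{jsy}}w(x)\,dy\le Cn\sum_{x\text{ heavy}}a(x)+C\sqrt n\,q_*\sum_ssa_j(s)^2 .
\]
The last sum runs over powers of two, and is at most $2$ because $a_j$ is decreasing. With (\ref{hm}) this proves (\ref{goal}).\epf

\begin{lemma}\label{scale}
There is an absolute $\eta_0>0$ with the following property. If $z$ is $\eta$-balanced with $\eta\le\eta_0$, then the infimum defining $f(z)$ is attained at a $Q$ satisfying
\[
\max_j\|Q_j^{\pm1}\|_4\le2,\qquad|\langle z,Qz\rangle/N-1|\le C\eta,\qquad\|(Q-I)z\|_F^2\le C\eta^2N .
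\]
\end{lemma}
\pf For $0\le t<1$, minimize $\Phi_t(Q)=t\langle z,Qz\rangle/N+(1-t)\prod_j\tau(Q_j)$ over positive definite $Q_j$ of determinant one. The second term makes the sublevel sets compact, locally uniformly in $t$. We use geodesic convexity, as in \cite{Wiesel}. Along a nonconstant curve $u\mapsto(Q_j^{1/2}e^{uH_j}Q_j^{1/2})_j$, with $H_j$ symmetric and traceless, $\Phi_t$ is a nonconstant positive combination of exponentials. It is therefore strictly convex. So the minimizer $Q(t)$ is unique and continuous in $t$, and $Q(0)=I$.

Fix $t$ and work in the eigenbases of $Q=Q(t)$. Identify diagonal matrices with functions on $[p_j]$. On such functions $\Phi_t(\phi)=\sum_x\omega(x)\prod_j\phi_j(x_j)$, with weights $\omega(x)>0$. Fix $i$ and define
\[
(T\phi)(x_i)=p_i\sum_{(x_j)_{j\ne i}}\omega(x)\prod_{j\ne i}\phi_j(x_j).
\]
By the second part of (\ref{bal}), $|T1-1|\le\eta$ pointwise. So the multilinear map $\phi\mapsto T\phi-\prod_{j\ne i}\tau(\phi_j)$ has norm at most $3$ when all spaces carry the $L^\infty$ norm. By the first part of (\ref{bal}) and duality, it has norm at most $\eta$ when they carry the $L^2$ norm. Multilinear Riesz--Thorin interpolation \cite[Section 4.4]{BL} gives
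\begin{equation}\label{RT}
\Big\|T\phi-\prod_{j\ne i}\tau(\phi_j)\Big\|_s\le C\eta^{2/s}\prod_{j\ne i}\|\phi_j\|_s,\qquad s=2,4 .
\end{equation}

Suppose that $\|Q_j^{\pm1}\|_4\le2$ for all $j$. Put $h_\pm=T(Q^{\pm1})$ and $\sigma_\pm=\prod_{j\ne i}\tau(Q_j^{\pm1})\in[1,8]$. By (\ref{RT}), the function $R=|h_+-\sigma_+|+|h_--\sigma_-|$ satisfies $\|R\|_s\le C\eta^{2/s}$. By the Cauchy--Schwarz inequality, $h_+h_-\ge(T1)^2\ge1/2$. Let $y=h_+/\sigma_+$, so that $|y-1|\le R$. Where $y\ge1/2$ we have $|1/y-1|\le2R$. Where $y<1/2$ we have $R\ge1/2$ and $1/y\le2\sigma_+h_-\le CR$. Hence
\[
\|y^{\pm1}-1\|_s\le C\eta^{2/s},\qquad|\tau(\ln y)|\le C\eta .
\]
Minimality in $Q_i$ says that $Q_ih_+$ is constant. As $|Q_i|=1$, this means $Q_i=e^{\tau(\ln y)}/y$. Thus
\begin{equation}\label{Qb}
\|Q_i^{\pm1}-I\|_s\le C\eta^{2/s},\qquad s=2,4 .
\end{equation}
For small $\eta_0$, the assumed bound $2$ has improved to $3/2$ for every $i$. By continuity from $t=0$, (\ref{Qb}) holds for all $t<1$. A limit point as $t\to1$ minimizes $\langle z,Qz\rangle$ and satisfies (\ref{Qb}).

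The second assertion follows from (\ref{bal}) and (\ref{Qb}). For the third, write $Q-I$ as the sum over $i$ of $Q_1\otimes\dots\otimes Q_{i-1}\otimes(Q_i-I)\otimes I$. Apply (\ref{bal}) to the square of each summand. The image of $z$ under that summand has squared norm at most
$CN(\|Q_i-I\|_2^2+\eta\|Q_i-I\|_4^2)\le C\eta^2N$.\epf

\begin{theorem}\label{mle}
There are absolute constants $K\ge1$ and $C$ such that, if $N\ge Kq_*^2$, then (\ref{bc}) is a pivotal estimator of $\alpha$ and
\[
\Var\delta_1\le\frac2N\Big(1+C\frac{q_*^2}N\Big).
\]
\end{theorem}
\pf Put $f_0(z)=f(z)-\ln\|z\|_F^2\le0$. We first prove the crude bound
\begin{equation}\label{crude}
Ef_0(Z)^4\le CN .
\end{equation}
For large $K$, Lemmas \ref{random} and \ref{scale} provide a nonzero $z$ with a minimizer $Q$. The four Gram matrices of the unfoldings of $Q^{1/2}z$ are then scalar. By the Kempf--Ness theorem \cite{KN}, such an array has a closed orbit under $\prod_jSL_{p_j}(\mathbb C)$. Invariant polynomials separate closed orbits, so there is a nonzero homogeneous invariant polynomial $F$ of some degree $d\ge1$. Taking real or imaginary parts, we may assume its coefficients are real.

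Scale $F$ so that the maximum of $|F|$ on the real unit sphere is $1$, attained at $z_0$. Invariance gives $f(z)\ge(2/d)\ln|F(z)|$ for all $z$. Write $Z=\xi z_0+Z^\perp$, with $\xi$ standard normal and independent of $Z^\perp$. Then $|F(Z)|=\prod_{i\le d}|\xi-\zeta_i|$, where the complex roots $\zeta_i$ depend only on $Z^\perp$. The negative part of $\ln|\xi-\zeta|$ has fourth moment bounded uniformly in $\zeta$. By Minkowski's inequality, the negative part of $f(Z)$ has fourth moment at most $C$. This proves (\ref{crude}).

Next we use the rotation argument of Maurey and Pisier \cite{Pisier}. Let $Z'$ be an independent copy of $Z$, and let $Z_u=Z\cos u+Z'\sin u$. The derivative $\dot Z_u$ is standard normal and independent of $Z_u$. Let $\mathcal E$ be the event that $Z_0$, $Z_{\pi/4}$ and $Z_{\pi/2}$ are $\eta$-balanced, with $\eta=C\varepsilon$ from Lemma \ref{random}. If $\Delta$ is a quadratic form minus a constant, then
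\[
\Delta(Z_u)=\Delta(Z)\cos^2u+\Delta(Z')\sin^2u+\{2\Delta(Z_{\pi/4})-\Delta(Z)-\Delta(Z')\}\sin u\cos u .
\]
So on $\mathcal E$ every $Z_u$ is $3\eta$-balanced. Take $K$ so large that $3\eta\le\eta_0$ and $\eta$ is small. For $3\eta$-balanced $z$, choose $Q$ measurably as in Lemma \ref{scale} and put
\[
J(z)=\frac{2Qz}{\langle z,Qz\rangle}-\frac{2z}{\|z\|_F^2}.
\]
Put $J(z)=0$ for other $z$. Lemma \ref{scale} and (\ref{bal}) give $\|J(z)\|_F^2\le C\varepsilon^2/N$.

On $\mathcal E$ the chosen minimizers lie in a fixed compact set, so $u\mapsto f_0(Z_u)$ is Lipschitz. At each $u$ it is touched from above by the smooth function obtained by holding $Q$ fixed. Its derivative is therefore $\langle J(Z_u),\dot Z_u\rangle$ almost everywhere. Hence
\[
E\big[\{f_0(Z)-f_0(Z')\}^2\,1_{\mathcal E}\big]\le\frac\pi2\int_0^{\pi/2}E\langle J(Z_u),\dot Z_u\rangle^2du\le\frac{C\varepsilon^2}N .
\]
By (\ref{crude}), the complement of $\mathcal E$ contributes at most $C(Ne^{-q_*})^{1/2}\le C/N^2$. Thus $\Var f_0(Z)\le C\varepsilon^2/N$. Finally, $f_0(Z)$ depends only on the direction of $Z$, so
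\[
\Var f(Z)=\psi'(N/2)+\Var f_0(Z)\le\frac2N+\frac4{N^2}+\frac{C\varepsilon^2}N .
\]
Since $\varepsilon^2\ge1/N$, this is the stated bound.\epf

\begin{remark}\rm
The proof shows that $\delta_1-\alpha$ is a centred $\ln\chi_N^2$ variable plus a centred term of variance $O(q_*^2/N^2)$. Hence $\sqrt{N/2}\,(\delta_1-\alpha)$ converges in law to $N(0,1)$ whenever $N/q^2\to\infty$.
\end{remark}

\section{The minimax risk}\label{s6}
We now combine the two constructions.

\begin{theorem}\label{main}
Consider the estimation of $\alpha$ under squared error loss from $n+1\ge2$ observations, with $\mu,\Sigma_1,\dots,\Sigma_k$ unknown.
\begin{enumerate}
\item[(i)] The minimax risk $\rho$ is finite if and only if $N\ge q^2$.
\item[(ii)] There is an absolute constant $C$ such that $\rho_0\le\rho\le C\rho_0$ whenever $N\ge q^2$.
\item[(iii)] Along any sequence of models with $N\ge q^2$ and $\max(n,N/q^2)\to\infty$, we have $\rho/\rho_0\to1$.
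\end{enumerate}
The upper bounds are attained by unbiased estimators whose errors have a distribution free of all parameters.
\end{theorem}
\pf Part (i) and the lower bounds follow from Theorems \ref{lower} and \ref{finite}. For the upper bounds we may assume $D>q$ and $M>q$, by Theorem \ref{lower}.

(ii) If $N\ge Kq_*^2$, use Theorem \ref{mle} and $\rho_0\ge2/N$. Apart from modes of size one, only finitely many models have $N\le K^5$, and Theorem \ref{finite} covers them. In the remaining case $K^5<N<Kq_*^2$. Then $q_*=q$, $M<Kq$ and $q\ge K^2$.

Carry out the reduction in the proof of Theorem \ref{finite}. At each merger there are at least three modes besides the largest, and the product of their sizes is at most $Kq$. So the merged size is at most $(Kq)^{2/3}\le q$. We arrive at (\ref{three}) with the original $q$ and with $pr\le Kq$. By Theorem \ref{crit}, $\|q\alpha\|^2\le Cv(q,pr)$. If no observation was discarded, then $pr=M$. Otherwise $pr\ge2q$, so $v(q,pr)\le C$, while $v(q,M)\ge2/K$. In both cases $\|\alpha\|^2\le C\rho_0$.

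(iii) By passing to subsequences, we may assume that either $N/q^2\to\infty$, or $N/q^2$ is bounded and $n\to\infty$. In the first case $q_*^2/N\to0$, and we use Theorem \ref{mle} with $\rho_0\ge2/N$. In the second case we merge all modes but the largest and use Theorem \ref{largen}.\epf

\begin{example}\rm
\begin{enumerate}
\item[(i)] In Example \ref{ex1}, where there is neither an MLE nor a BAEE, $\rho$ is of order $p^{-2}$. This is also the order when $\Sigma$ is known up to a scalar.
\item[(ii)] For two observations of size $p\times p\times p$, we have $\rho\sim2/p^3$ as $p\to\infty$. Without the Kronecker structure, finite risk would need $p^3+1$ observations.
\item[(iii)] For $q\times p$ matrices with $p\le q$, let $n\to\infty$ and $q/(np)\to y\in(0,1)$. The minimax risk for the entropy is then asymptotic to $-\frac12p^2\ln(1-y)$.
\end{enumerate}
\end{example}

\begin{remark}\rm
Part (i) holds for every strictly convex loss $L(\delta-\alpha)$ that is minimized at zero and has at most polynomial growth. Indeed, the two-point argument in Theorem \ref{lower} needs only $L(t)\to\infty$ as $|t|\to\infty$. The errors of the estimators in Theorem \ref{finite} have moments of all orders.
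\end{remark}

\section{Conclusion}\label{s7}
Under squared error loss, the entropy of a normal array with unknown Kronecker factors can be estimated with bounded risk exactly when $N\ge q^2$. In that range the minimax risk is within an absolute constant factor of the risk of the BAEE with only the largest factor unknown. The two are asymptotically equal when $n$ or $N/q^2$ tends to infinity. Near the threshold, averages of log determinants attain these bounds even when no affine equivariant estimator exists. Far from it, a bias corrected MLE attains them. We have not determined the exact constant when $n$ and $N/q^2$ both stay bounded, apart from the cases of equality in Theorem \ref{lower}.

\section*{Data availability statement}
This work is theoretical and uses no data.

\end{document}
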